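# On Extreme Value Asymptotics of Sample Covariances Projected on Sparse Convolution Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximal deviation of the sample variance of filtered white noise, taken over all convolution filters with $s$ taps placed anywhere among $d$ lags. For every fixed $s$ it is asymptotic to $\kappa_s\sqrt{2\log d/n}$, where $\kappa_s$ solves a finite-dimensional problem about the additive structure of the taps. We find $\kappa_3=\sqrt{8/3}$, $\kappa_4=\sqrt5$ and $\kappa_5=(3+\sqrt5)/2$, and prove Gumbel limits with explicit norming in these cases. These values lie below the constant $\sqrt{2s}$ known for independent coordinates. The order is reversed for every $s\ge16$, but only by a bounded factor. Convolutional networks and variance ratio tests serve as applications.

## 1 Introduction

The covariance structure of a data stream is often checked by passing the data through linear filters and comparing the output variances with their nominal values. Steland (2023) considers the maximum of such deviations over a prescribed list of weighting vectors, with the sparse filters of a pretrained convolutional layer as one example. Frequently, however, no list is fixed in advance.

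*Convolutional Networks:* A layer may be trained on the very data it inspects, and the positions of its taps may be learned along with the weights.

*Financial Markets:* An analyst may try many combinations of lagged returns and report the one whose variance looks most anomalous.

In both cases one needs to know how large the deviation of the *worst* $s$-sparse filter is, and what that filter looks like. We address this for white noise, the null hypothesis for returns and for prewhitened data.

For $s=2$ the statistic is essentially the largest sample autocovariance. Its Gumbel limit was conjectured by Wu (2009) and proved by Jirak (2011) and Xiao and Wu (2014). For general $s$, sharp results exist for matrices without lag structure. Cai, Jiang and Li (2021) found the constant $\sqrt{2s}$ for principal minors of Wishart matrices, and Feng, Tian, Wei and Yao (2022) proved a Gumbel limit for the Gaussian orthogonal ensemble. Dong, Jiang, Pham and Yao (2026) obtain first-order limits by optimizing over a deterministic limit set, as we shall do.

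In those models all supports are equivalent. Under convolution they are not, because a support with repeated differences uses the same autocovariance several times. For Toeplitz structure, Sen and Virág (2013) found the sharp constant without sparsity. Restricted isometry estimates such as those of Krahmer, Mendelson and Rauhut (2014) allow $s$ to grow but do not identify constants. We know of no earlier sharp constant or limit law for any fixed $s\ge3$.

Section 2 introduces the statistic and two lemmas. Section 3 states the main results, Section 4 discusses applications, and Section 5 contains the proofs.

## 2 Maximal Deviations over Sparse Filters

Let $\epsilon_t$, $t\in\mathbb Z$, be i.i.d. with mean $0$ and variance $1$. Put $\mathbf Y_t=(\epsilon_{t-i})_{0\le i<d}$, $\widehat\Sigma_n=n^{-1}\sum_{t=1}^n\mathbf Y_t\mathbf Y_t'$ and $\widehat\sigma_n^2=n^{-1}\sum_{t=1}^n\epsilon_t^2$. For fixed $s\ge2$ define
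$$
T_{n,s}=\sqrt n\,\max\big\{|v'\widehat\Sigma_nv-\widehat\sigma_n^2|:\ |v|=1,\ v\text{ has at most }s\text{ nonzero entries}\big\}.
$$
Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the spectral norm, and $L=\sqrt{2\log d}$.

**Assumption (A):** For some $p\ge4$ and $\eta<p/(p+2)$ we have $E|\epsilon_1|^p<\infty$, $d\to\infty$ and $d=O(n^\eta)$.

A *pattern* is a finite set $A\subset\mathbb Z^r$, for any $r$. Let $D(A)$ be its set of nonzero differences, with $h$ and $-h$ identified. For $x\in\mathbb R^{D(A)}$ let $M_A(x)=(x_{a-b})_{a,b\in A}$, with zero diagonal. A *support* is an $s$-element set $S\subset\{0,\dots,d-1\}$, and the elements of $D(S)$ are its *lags*.

Let $g_1,\dots,g_{d-1}$ be independent standard normal variables. For a family $\mathcal S$ of supports put $W(\mathcal S)=\max_{S\in\mathcal S}\|M_S(g)\|$, and let $T_n(\mathcal S)$ be our statistic restricted to these supports.

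**Lemma 1.** *Under (A), for any nonempty families $\mathcal S=\mathcal S_n$ and any reals $t_n$,*
$$
P\Big(W(\mathcal S)\le t_n-\tfrac1{\log n}\Big)-o(1)\le P\big(T_n(\mathcal S)\le t_n\big)\le P\Big(W(\mathcal S)\le t_n+\tfrac1{\log n}\Big)+o(1).
$$

To $S=\{i_1<\dots<i_s\}$ we attach its universal Freiman model (see Tao and Vu, 2006). Factor $\mathbb Q^s$ by the span of all $e_j-e_k-e_l+e_m$ with $i_j-i_k=i_l-i_m$. The images of the unit vectors, written in integer coordinates, form a pattern $A_S$. The linear map $e_j\mapsto i_j$ induces a bijection $D(A_S)\to D(S)$, by which we identify these sets. For given $s$ only finitely many patterns arise. If no lag of $S$ is repeated, $A_S$ is a simplex.

Write $\operatorname{rk}F$ for the dimension of the span of $F\subset D(A)$, and define
$$
K(A)=\Big\{x:\ \sum_{h\in F}x_h^2\le\operatorname{rk}F\ \text{ for all }F\subset D(A)\Big\},
$$
$$
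\kappa(A)=\max_{x\in K(A)}\|M_A(x)\|,\qquad \kappa_s=\sup_{\#A=s}\kappa(A).
$$
In maximizing $|v'M_A(x)v|$ one may always take $x\ge0$ and $v\ge0$.

**Lemma 2.** *(a) $\kappa_{s+1}\ge\frac12\big(\kappa_s+\sqrt{\kappa_s^2+4}\big)$, where $\kappa_1=0$. Hence $\kappa_s$ is strictly increasing, and $\kappa_{s+1}^2\ge\kappa_s^2+2-\kappa_s^{-2}$ for $s\ge2$.*

*(b) If $x\in K(A)$ and $0<\vartheta<1$, then after an invertible linear transformation of $\mathbb R^r$,*
$$
\vartheta\sum_{h\in D(A)}x_h^2\,\frac{hh'}{|h|^2}\preceq I .
$$

Part (b) is a version of the radial isotropic position of Barthe (1998) and Forster (2002). We include a short proof.

## 3 Gumbel Extreme Value Asymptotics

Additive relations among the taps increase the variance of $v'M_S(g)v$, but they reduce the number of supports to choose from. The constant $\kappa_s$ balances these two effects.

**Theorem 1.** *Under (A), for every $s\ge2$,*
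$$
T_{n,s}/L\to\kappa_s\quad\text{in probability}.
$$
*With probability tending to one, every maximizing support $S$ satisfies $\kappa(A_S)=\kappa_s$. Further, $L(T_{n,s}-m_{d,s})=O_P(1)$ for constants $m_{d,s}$ which do not depend on the law of $\epsilon_1$.*

**Theorem 2.**

1. *We have*
$$\kappa_2=1,\qquad\kappa_3=\sqrt{8/3},\qquad\kappa_4=\sqrt5,\qquad\kappa_5=\frac{3+\sqrt5}2 .$$
*For $s=3,4,5$ the only optimal patterns are, respectively, the triangle, the parallelogram and the pyramid over a parallelogram, all nondegenerate.*
2. *For every $s\ge4$ the simplex is not optimal. Thus the worst filter has a repeated lag with probability tending to one.*
3. *For every $s\ge16$ we have $\sqrt{2s}<\kappa_s<15\sqrt s$.*

**Remark.** Replacing $\widehat\sigma_n^2$ by $1$ changes $T_{n,s}$ by $O_P(1)$. So the restricted isometry constant of order $s$ of the Toeplitz matrix $n^{-1/2}(\epsilon_{t-i})$ is asymptotic to $\kappa_sL/\sqrt n$. For independent Gaussian entries it is asymptotic to $\sqrt{2s}\,L/\sqrt n$.

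The upper bound in part 3 is a statement about additive energy and dimension. Other inequalities between these quantities, one of them proved by a geometric normalization, are due to Mudgal, Schildkraut and Zakharov (2026).

For $s=5$ the maximum forms in two stages: a nearly extreme parallelogram is completed by a fifth tap. This mechanism is familiar from generalized random energy models (see Bolthausen and Kistler, 2006), and nested optimizers also occur in Dong et al. (2026). Here it changes the logarithmic correction. Put
$$
\theta=\frac4{\sqrt5\,\kappa_5}=0.683\ldots,\qquad R=\frac{\kappa_5^2}6\sqrt{\frac{\kappa_5^2+2}8},
$$
and define the following constants.

| $s$ | $\alpha_s$ | $\beta_s$ | $C_s$ |
|---|---|---|---|
| 3 | $\sqrt{3/2}$ | $1$ | $3/(2\sqrt\pi)$ |
| 4 | $2/\sqrt5$ | $1$ | $2/\sqrt{3\pi}$ |
| 5 | $3\theta/2$ | $1+\theta$ | $C_4\,\Gamma(1-\theta)\,(R/\sqrt{2\pi})^\theta\int_0^12\tau(2-\tau)^\theta\,d\tau$ |

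**Theorem 3.** *Under (A), for $s\in\{3,4,5\}$ and $z\in\mathbb R$,*
$$
P\big(T_{n,s}\le u_s(z)\big)\to\exp(-e^{-z}),\qquad u_s(z)=\kappa_sL+\frac{z-\beta_s\log L+\log C_s}{\alpha_sL}.
$$

With $z=-\log(-\log(1-\alpha))$, the interval $\widehat\sigma_n^2\pm u_s(z)/\sqrt n$ therefore contains the sample variances of all $s$-sparse unit filters with asymptotic probability exactly $1-\alpha$. For $s\ge6$ we determine neither a closed form for $\kappa_s$ nor the limit law.

## 4 Applications

### 4.1 Convolutional Layers Trained on the Monitored Data

Since the interval above covers every sparse filter, it remains valid for any number of channels and any training algorithm.

The worst supports arise in common architectures. For $s=4$ the worst support is a translate of $\{0,a,b,a+b\}$, which is produced by stacking two layers with two taps each and dilations $a$ and $b$. Four such layers produce the pattern $\{0,1\}^4$, for which we show $\kappa(A)^2\ge32.5>2\cdot16$. For every $s\ge16$, a control limit $(\sqrt{2s}+o(1))L$ borrowed from the Wishart case gives a false alarm with probability tending to one.

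### 4.2 Variance Ratios with Selected Lags

For centered returns, $v'\widehat\Sigma_nv/\widehat\sigma_n^2$ is a variance ratio of the type used by Lo and MacKinlay (1988), with arbitrary lags and weights. The largest departure of these ratios from $1$ is $T_{n,s}/(\sqrt n\,\widehat\sigma_n^2)$, which is scale invariant. Since $L^2(\widehat\sigma_n^2-1)=o_P(1)$, Theorem 3 also holds for $T_{n,s}/\widehat\sigma_n^2$. This gives a test of the i.i.d. hypothesis whose asymptotic level accounts for the whole search.

## 5 Proofs

We write $\bar\Phi$ for the standard normal tail and $W$ for the Gaussian maximum over all supports.

### Proof of Lemma 1

For $1\le h<d$ let $G_h=n^{-1/2}\sum_{t=1}^n\epsilon_t\epsilon_{t-h}$, with indices reduced modulo $n$ to $\{1,\dots,n\}$. Put $G_0=0$.

The difference between $n(\widehat\Sigma_n-\widehat\sigma_n^2I)_{i,i+h}$ and $\sqrt n\,G_h$ consists of at most four boundary sums, each with at most $d$ centered products. For fixed $h$, these are partial sums of martingale difference sequences that do not depend on $i$. Apply the Doob and Burkholder inequalities, in $L^p$ for $h\ge1$ and in $L^2$ for $h=0$. The maximum of the difference over $i$ and $h$ is then $O_P(d^{1/2+1/p})$. By (A), for some $c>0$,
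$$
T_n(\mathcal S)=N(G)+O_P(n^{-c}),\qquad N(y)=\max_{S\in\mathcal S}\|M_S(y)\|.
$$

Using $1/n$-nets of the unit spheres, $N(y)$ is within $2s|y|_\infty/n$ of a maximum of $n^{O(1)}$ linear forms $\ell_j(y)$, each of $\ell_1$-norm at most $s$. This error is negligible at $G$ and $g$, whose norms are $O_P(\sqrt d)$. Replace the maximum by $b^{-1}\log\sum_je^{b\ell_j(y)}$ with $b=\log^3n$, at a cost $O(\log^{-2}n)$. Compose with a smooth step function of width $\log^{-2}n$. The resulting function $f$ satisfies
$$
|D^3f(y)[w,w,w]|\le C\log^8n\;|w|_\infty^3 .
$$
It suffices to show $Ef(G)-Ef(g)\to0$. We use Lindeberg's method as in Chatterjee (2005).

Replace the $\epsilon_t$ one at a time by standard normals. The vector $G$ is affine in $\epsilon_t$, with slope $n^{-1/2}(\epsilon_{t-h}+\epsilon_{t+h})_h$ independent of $\epsilon_t$. Taylor's formula bounds the total error by $O(n^{-1/2}d^{3/p}\log^8n)$. This tends to zero because $3\eta/p<1/2$.

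The $G_h$ are now Gaussian quadratic forms in commuting symmetric circulant matrices of trace zero. Simultaneous diagonalization gives $G_h=n^{-1/2}\sum_k\mu_{hk}(\zeta_k^2-1)$, with $|\mu_{hk}|\le1$ and independent standard normal $\zeta_k$. Replacing the $\zeta_k^2-1$ by $N(0,2)$ variables costs $O(n^{-1/2}\log^8n)$. It preserves the covariance matrix, which is the identity because $d<n/2$. ∎

### Proof of Lemma 2

(a) Let $x,v\ge0$ attain $\kappa(A)$. Add a point $c$ in a new dimension and put $x_{c-a}=v_a$. The squares of the new entries sum to $1$, and any new difference raises the rank of a set of old ones by $1$. So the extended vector is feasible. On the span of $v$ and the new coordinate, the quadratic form has matrix $\begin{pmatrix}\kappa(A)&1\\1&0\end{pmatrix}$. Its top eigenvalue $\lambda$ satisfies $\lambda-1/\lambda=\kappa(A)$, which gives the claims.

(b) For positive definite $Q$ put
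$$
\Psi(Q)=\vartheta\sum_hx_h^2\log(h'Qh)-\log\det Q+\operatorname{tr}Q .
$$
By compactness there is $\delta>0$ such that, for every subspace $V$, the differences at distance less than $\delta$ from $V$ have rank at most $\dim V$.

Let $q_1\le\dots\le q_r$ be the eigenvalues of $Q$, and let $V_j$ be the span of the first $j$ eigenvectors. Let $j(h)$ be the least $j$ with $\operatorname{dist}(h,V_j)<\delta$. Then $h'Qh\ge\delta^2q_{j(h)}$ and $\sum_{j(h)\le j}x_h^2\le j$. Since $\log^-q_j$ is nonnegative and nonincreasing in $j$, summation by parts gives
$$
\Psi(Q)\ge\sum_j\big((1-\vartheta)\log^-q_j-\log^+q_j+q_j\big)-C .
$$
Hence $\Psi$ has a positive definite minimizer, at which $\vartheta\sum_hx_h^2hh'/(h'Qh)=Q^{-1}-I$. Multiplying by $Q^{1/2}$ on both sides proves the claim for the map $Q^{1/2}$. ∎

### Proof of Theorem 1

By Lemma 1 it suffices to treat the Gaussian maxima. Fix $0<\varepsilon<1$. The exponents $c>0$ below may depend on $\varepsilon$.

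*Upper bound.* Outside an event of probability $O(d^{-c})$,
$$
\sum_{h\in F}g_h^2\le(\operatorname{rk}F+\varepsilon)L^2\qquad\text{for all }S\text{ and all }F\subset D(A_S).\tag{1}
$$
Indeed, given the pattern and $F$, the lags in $F$ are determined by the signed values of $\operatorname{rk}F$ of them. This leaves $O(d^{\operatorname{rk}F})$ possibilities. By the chi-square tail, each violates (1) with probability $d^{-\operatorname{rk}F-\varepsilon+o(1)}$. From (1) we get $\|M_S(g)\|\le\sqrt{1+\varepsilon}\,\kappa(A_S)L$.

*Lower bound.* Let $A\subset\mathbb Z^r$ have $s$ points, and let $x\ge0$ attain $\kappa(A)$. Consider those $\omega\in\{1,\dots,\lfloor c_0d\rfloor\}^r$ for which the numbers $|\omega'h|$, $h\in D(A)$, are distinct and nonzero. Their number is of order $d^r$, and for small $c_0$ each set $\omega'A$ is a translate of a support.

Let $E_\omega$ be the event that $g_{|\omega'h|}\ge(1-\varepsilon)x_hL$ for all $h$. It implies $W\ge(1-\varepsilon)\kappa(A)L$. Given $\omega$ and $F\ne\emptyset$, there are $O(d^{r-\operatorname{rk}F})$ vectors $\tilde\omega$ which share with $\omega$ exactly their lags indexed by $F$. For these,
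$$
\frac{P(E_\omega\cap E_{\tilde\omega})}{P(E_\omega)P(E_{\tilde\omega})}\le\prod_{h\in F}\bar\Phi\big((1-\varepsilon)x_hL\big)^{-1}\le d^{(1-\varepsilon)^2\operatorname{rk}F+o(1)} .
$$
Events without common lags are independent. By Chebyshev's inequality, some $E_\omega$ occurs with probability $1-O(d^{-c})$.

The two bounds show that $\kappa_s$ is attained among the finitely many $A_S$ and that $W/L\to\kappa_s$. Lemma 1 and the upper bound, applied to the supports with $\kappa(A_S)<\kappa_s$, give the second assertion.

*Fluctuations.* Talagrand's inequality for Lipschitz functions of a standard Gaussian vector (Chatterjee, 2014, Theorem 5.1) states that
$$
\operatorname{Var}W\le C\sum_l\frac{\|\partial_lW\|_2^2}{1+\log(\|\partial_lW\|_2/\|\partial_lW\|_1)} .
$$
Here $|\nabla W|\le s$, and $\partial_lW=0$ unless $l$ is a lag of a maximizing support. We show that this event has probability $O(d^{-c})$, uniformly in $l$. The Cauchy–Schwarz inequality then gives $\operatorname{Var}W=O(L^{-2})$, and we may take $m_{d,s}=EW$.

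Fix $l$, and consider the supports with pattern $A$ in which $l$ corresponds to $h_0\in D(A)$. A set $F\ni h_0$ now has only $O(d^{\operatorname{rk}F-1})$ realizations. So, outside an event of probability $O(d^{-c})$, (1) holds for such $F$ with $\operatorname{rk}F-1$ in place of $\operatorname{rk}F$.

Suppose that some $x\in K(A)$, $x\ge0$, satisfies these stronger constraints with $\varepsilon=0$ and has $\|M_A(x)\|=\kappa_s$. Then $x_{h_0}=0$. A nonnegative leading eigenvector is strictly positive, because $\kappa_{s-1}<\kappa_s$. Raising $x_{h_0}$ to $1$ stays in $K(A)$ and increases the norm, which is impossible.

By compactness, for small $\varepsilon$ all supports with lag $l$ therefore have norm at most $(\kappa_s-\varepsilon')L$, for some $\varepsilon'>0$. By the lower bound, none of them is maximizing, except with probability $O(d^{-c})$. ∎

### Proof of Theorem 2

For a unit vector $v$ on $A$ put $\rho(h)=\sum_av_av_{a+h}$, so that
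$$
v'M_A(x)v=2\sum_{h\in D(A)}x_h\rho(h).\tag{2}
$$

**Part 1.** The case $s=2$ is immediate. Let $m_h$ count the unordered pairs with difference $h$, and choose a basis $B\subset D(A)$ greedily by decreasing $m_h$. For $x\in K(A)$,
$$
\sum_hm_hx_h^2\le\sum_{j\ge1}\operatorname{rk}\{h:m_h\ge j\}=\sum_{h\in B}m_h .
$$
The right side counts the edges of the graph joining points whose difference lies in $B$. A cycle in this graph traverses each element of $B$ equally often in both directions. For $s\le5$, any cycle is thus a nondegenerate parallelogram.

A symmetric matrix of trace zero satisfies $\|M\|^2\le(1-1/s)\operatorname{tr}M^2$. Therefore
$$
\kappa(A)^2\le2(s-1)^2/s\tag{3}
$$
if $s\le5$ and $A$ contains no nondegenerate parallelogram. The bound also holds for a simplex of any size. For $s=3,4,5$ it equals $8/3$, $4.5$ and $6.4$.

*Three points.* Equality in (3) forces $M=\pm\frac\lambda2(3vv'-I)$ with $\lambda^2=8/3$. The zero diagonal then gives
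$$
x=\sqrt{2/3}\,(\pm1,\pm1,\pm1).\tag{4}
$$
These eight vectors attain the bound, and they are feasible only for a nondegenerate triangle.

*Four points.* Let $x_1,x_2$ belong to the sides of the parallelogram and $x_3,x_4$ to its diagonals. Splitting into vectors that are even or odd under the central reflection gives the blocks
$$
\begin{pmatrix}x_3&x_1+x_2\\x_1+x_2&x_4\end{pmatrix},\qquad\begin{pmatrix}-x_3&x_1-x_2\\x_1-x_2&-x_4\end{pmatrix}.
$$
Hence, by the Cauchy–Schwarz inequality,
$$
\|M\|=\tfrac12|x_3+x_4|+\sqrt{(|x_1|+|x_2|)^2+\tfrac14(x_3-x_4)^2}\le\sqrt{5/2}\,|x|.\tag{5}
$$
Since $|x|^2\le2$, the maximum is $\sqrt5$. It is attained exactly at the eight feasible vectors
$$
x=5^{-1/2}\big(\pm2,\pm2,\pm(1,1)\big).\tag{6}
$$
Up to a common sign, the eigenvalues there are $(5,-1,-1,-3)/\sqrt5$. The leading eigenvector has entries $\pm\frac12$.

*Five points.* In the pyramid, let the base entries have squared norm $t\le2$. The apex entries have squared norm at most $3-t$. Bounding each block by its norm and using (5), we get
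$$
\|M\|\le\tfrac12\big(\sqrt{5t/2}+\sqrt{12-3t/2}\big).
$$
This is strictly increasing on $[0,2]$ and equals $(3+\sqrt5)/2$ at $t=2$. The construction in Lemma 2(a) attains this value. Equality requires a base as in (6) and, up to sign, its leading unit eigenvector as the vector of apex entries.

It remains to exclude a fifth point $c$ in the plane of the parallelogram, which we normalize to $\{0,1\}^2$. For $v\ge0$, (2) gives
$$
(v'Mv)^2\le8\sum_h\rho(h)^2=4\Big(1-\sum_av_a^4+\Pi\Big)\le4\big(\tfrac45+\Pi\big).
$$
Each parallelogram contributes to $\Pi$ eight times the product of its weights. Each three-term progression $a,b,e$ contributes $4v_av_b^2v_e$.

If $c$ occurs in no such configuration, or is the midpoint of two vertices, put $X=v_c^2$. Then $\Pi\le\frac12(1-X)^2+2X(1-X)\le\frac23$.

Otherwise $c\in\{-1,0,1,2\}^2$, so up to symmetry $c=(2,0)$ or $c=(2,2)$. There is then exactly one progression. Call its weights $w_1,w_2,w_3$ and the other weights $w_4,w_5$. With $X=w_1^2+w_2^2+w_3^2$, in both cases
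$$
\Pi\le8w_2(w_1+w_3)w_4w_5+4w_1w_2^2w_3\le2\sqrt2\,X(1-X)+\tfrac12X^2<0.86 .
$$
Thus these planar patterns have $\kappa(A)^2<6.64$, whereas the pyramid gives $6.854\ldots$

**Part 2.** Let $A=\{\pm e_1,\dots,\pm e_q\}$, with $x_{e_i\pm e_j}=2/\sqrt{4q-3}$ and $x_{2e_i}=1/\sqrt{4q-3}$. Then $\sum_hx_h^2hh'/|h|^2=I$. Taking the trace against the projection onto the span of $F$ shows that $x\in K(A)$.

All row sums of $M_A(x)$ equal $\sqrt{4q-3}$, so $\kappa_s^2\ge2s-3$ for even $s$. For odd $s\ge5$, Lemma 2(a) gives $\kappa_s^2\ge2s-3-\frac15$. For $s\ge4$ these bounds exceed (3).

**Part 3, lower bound.** On $\{0,1\}^r$ take $v$ constant. Then $\rho(h)=2^{-|h|_1}$ and $2\sum_h\rho(h)^2=(3/2)^r-1$. A subspace of dimension $j$ projects injectively onto some $j$ coordinates. So for $\operatorname{rk}F=j$,
$$
2\sum_{h\in F}\rho(h)^2\le(3/2)^j-1\le\tfrac jr\big((3/2)^r-1\big).
$$
The multiple $x$ of $\rho$ with $|x|^2=r$ is therefore feasible. For $r=4$, (2) gives $\kappa_{16}^2\ge32.5$.

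Next take $A=\{1,\dots,k\}\times\{0,1\}^3$ with $k\ge3$ and $v$ constant. On the differences along the first axis, let $x$ be proportional to $\rho$ with squared norm $1$. On the others, let it be proportional to $\rho$ with squared norm $3$. Summing the latter squares over the first coordinate gives the feasible squares for $\{0,1\}^3$. If $F$ contains a difference along the first axis, projecting out that axis lowers its rank by one. Hence $x\in K(A)$.

Put $H=\sum_{|l|<k}(1-|l|/k)^2=\frac{2k}3+\frac1{3k}>2$, so that $\sqrt{H(H-1)}\ge H-0.6$. By (2),
$$
\kappa_{8k}^2\ge\Big(\sqrt{2(H-1)}+\tfrac12\sqrt{57H}\Big)^2\ge17.94k+\frac{8.97}k-8.41>16k+\tfrac14 .
$$
So $\kappa_s^2>2s+\frac14$ for $s=16,24,32,\dots$. By Lemma 2(a), each further point adds at least $2-\frac1{32}$. Since $\frac7{32}<\frac14$, the lower bound follows for all $s\ge16$.

**Part 3, upper bound.** Let $x\in K(A)$ and let $v$ be a unit vector. After deleting points, we may assume that $\mu(a)=v_a^2>0$ for all $a$. Transform $A$ as in Lemma 2(b), and put
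$$
e_{ab}=\frac{a-b}{|a-b|},\qquad e_{aa}=0,\qquad U_{ab}=\mu\{c:|c-a|\le|b-a|\}.
$$
Ordering the points by their distance from $a$ shows that
$$
\sum_b\mu(b)U_{ab}^{-1/2}\le\int_0^1t^{-1/2}dt=2.\tag{7}
$$
Define $Q_a=\sum_c\mu(c)U_{ac}^{-1/2}e_{ac}e_{ac}'$ and $w_{ab}=e_{ab}'(Q_a+Q_b)e_{ab}$. For fixed $a$, each element of $D(A)$ occurs at most twice as $a-b$. By Lemma 2(b) and (7),
$$
\sum_{a\ne b}x_{a-b}^2w_{ab}=2\sum_a\operatorname{tr}\Big(Q_a\sum_{b\ne a}x_{a-b}^2e_{ab}e_{ab}'\Big)\le\frac{8s}\vartheta.\tag{8}
$$

We now bound $w_{ab}$ from below. Let $\ell=|a-b|$. For $j\ge1$, let $\mu_j$ be the mass of the closed ball of radius $(j+\frac12)\ell$ about $(a+b)/2$. For $c$ in this ball we have $U_{ac},U_{bc}\le\mu_{j+1}$ and
$$
|a-c|^2+|b-c|^2\le k_j\ell^2,\qquad k_j=2j^2+2j+1 .
$$
Since $\ell=|a-c|\,e_{ab}'e_{ac}-|b-c|\,e_{ab}'e_{bc}$, it follows that $(e_{ab}'e_{ac})^2+(e_{ab}'e_{bc})^2\ge1/k_j$. Consequently
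$$
\log w_{ab}\ge\log\mu_j-\tfrac12\log\mu_{j+1}-\log k_j\qquad(j\ge1).
$$
Average these inequalities with weights $2^{-j}$. The mass terms telescope to $\frac12\log\mu_1$. Since $\log k_j$ is concave in $j$, Jensen's inequality gives $\sum_j2^{-j}\log k_j\le\log k_2=\log13$. As $\mu_1\ge U_{ab}$, we obtain $w_{ab}\ge U_{ab}^{1/2}/13$.

By (7), (8) and the Cauchy–Schwarz inequality,
$$
(v'M_A(x)v)^2\le\sum_{a\ne b}\frac{\mu(a)\mu(b)}{w_{ab}}\sum_{a\ne b}x_{a-b}^2w_{ab}\le\frac{208s}\vartheta .
$$
Letting $\vartheta\uparrow1$ completes the proof. ∎

### Proof of Theorem 3

Write $u=u_s(z)$. Since $L/\log n\to0$, Lemma 1 reduces the claim to $P(W\le u)\to\exp(-e^{-z})$ for all $z$.

*Step 1: Localization.* By (1), Theorem 2 and compactness, we can choose $\delta=\delta_d\to0$ with $\delta L\to\infty$ such that the following holds with probability tending to one. Every support with norm above $u$ has the optimal pattern, and its vector of entries divided by $L$ lies within $\delta$ of a maximizer.

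A *base* is a pair $1\le a<b$ with $a+b<d$. For $s=3$ it represents $\{0,a,a+b\}$. For $s=4,5$ it represents $\{0,a,b,a+b\}$, and we require $b\ne2a$. Up to translation and reflection, these are all the triangles and parallelograms. There are $(1+o(1))d^2/4$ bases, and $\tau=(a+b)/d$ has limiting density $2\tau$ on $(0,1)$. Different bases have different lag sets, since the two largest lags are $a+b$ and $b$.

Call a base *regular* if its vector of entries divided by $L$ lies within $\delta$ of one of the eight points $x^*$ in (4), respectively (6). Denote the norm of its matrix by $\lambda$.

*Step 2: One base.* Put $\sigma=2/\sqrt3$ for the triangle and $\sigma=\sqrt{5/2}$ for the parallelogram. Write the entries as $tx^*/\sqrt2+y$ with $y\perp x^*$, so that $t$ and $y$ are independent standard Gaussian. Near $x^*$ the norm is smooth and homogeneous, and on the regular event
$$
\frac\lambda\sigma=t+\frac{q(y)+o(|y|^2)}{\sqrt2\,L}.
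$$

For the parallelogram, (5) gives $q(y)=(y_3-y_4)^2/16$. For the triangle, take $x^*>0$ by symmetry. The spectral gap is $\sqrt3\,t$, and $M(y)$ maps the leading eigenvector to an orthogonal vector of squared length $|y|^2/3$. Second-order perturbation gives $q(y)=|y|^2/6$. Thus $\gamma:=Ee^{q(y)}$ equals $3/2$ for the triangle and $2/\sqrt3$ for the parallelogram.

Condition on $y$, and use $\bar\Phi(w-r/w)\le Ce^r\bar\Phi(w)$ for $0\le r\le w^2/2$. This gives the integrable majorant $Ce^{|y|^2/4}$, whence
$$
P(\text{regular},\ \lambda>\sigma w)\ \begin{cases}\le C\bar\Phi(w),&L\le w\le2L,\\[2pt] \sim8\gamma\,\bar\Phi(w),&w=\sqrt2L+O(1).\end{cases}\tag{9}
$$
For $s=3,4$, Mills' ratio now shows that the expected number of regular bases with $\lambda>u$ tends to $e^{-z}$.

*Step 3: Overlaps.* We argue as for strictly balanced subgraphs of a random graph (Bollobás, 1981). Fix $k$. Sum the probability that all bases are regular over the $k$-tuples of distinct bases in which some two share a lag. Put those two first and add the bases one at a time.

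Suppose a base shares exactly its lags indexed by $F$ with earlier ones. There are $O(d^{2-\operatorname{rk}F})$ choices for it, and its fresh entries have the required size with probability $d^{-\sum_{h\notin F}x_h^{*2}+o(1)}$. Since $|x^*|^2=2$, it contributes a factor of at most
$$
d^{\,\sum_{h\in F}x_h^{*2}-\operatorname{rk}F+o(1)}\le d^{o(1)} .
$$
For the second base, $F$ is nonempty and proper. By (4) and (6), its factor is at most $d^{-1/5+o(1)}$. So the sum tends to zero.

All but a fraction $O(1/d)$ of the tuples have disjoint lag sets and hence independent entries. For $s=3,4$, the factorial moments of the number of regular bases with $\lambda>u$ thus converge to $e^{-kz}$. This number is asymptotically Poisson, which proves the theorem in these cases.

*Step 4: The fifth tap.* Let $s=5$, and give each base the mark
$$
\xi=\alpha_4L(\lambda-\sqrt5L)+\log L-\log C_4 .
$$
By (9), the expected number of regular bases with $\xi>t$ tends to $e^{-t}$, and it is at most $Ce^{-t}$ for all real $t$.

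An *apex* of a base is an integer $c\in(\frac{a+b}2,d)$ whose four distances to the base are nonzero, distinct, and not lags of the base. There are $d(1-\tau/2)+O(1)$ apexes. Up to translation and reflection, every support with the pyramid pattern is a base with an apex.

An apex *succeeds* if the resulting matrix has norm above $u$ and its four new entries exceed $0.49L$ in modulus. By Step 1, up to an event of vanishing probability, $W>u$ if and only if some regular base has a successful apex.

Condition on a regular base. By symmetry, suppose that $\lambda=\lambda_1$ is the largest of its eigenvalues $\lambda_1\ge\dots\ge\lambda_4$. Let $\zeta_j$ be the standard normal coordinates of the apex entries in the eigenbasis. By the Schur complement formula, the new top eigenvalue exceeds $u$ if and only if
$$
\zeta_1^2+\sum_{j=2}^4\frac{u-\lambda}{u-\lambda_j}\,\zeta_j^2>u(u-\lambda).
$$
The right side is $(1+o(1))L^2$, and the three coefficients converge to limits below $1/2$. Integrating over $\zeta_2,\zeta_3,\zeta_4$ shows that, uniformly, the probability is asymptotic to
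$$
2\bar\Phi\big(\sqrt{u(u-\lambda)}\big)\prod_{j=2}^4\Big(\frac{u-\lambda_j}{\lambda-\lambda_j}\Big)^{1/2}\sim2R\,\bar\Phi\big(\sqrt{u(u-\lambda)}\big).\tag{10}
$$
Here we used the eigenvalues listed after (6) and the identity $\sqrt5\kappa_5+1=\kappa_5^2$.

Given this event, $|\zeta_1|/L\to1$ in probability and the other $\zeta_j$ are tight. So all four entries have modulus $(\frac12+o_P(1))L$. An eigenvalue below $-u$ would require $|\zeta|^2>u(u+\lambda_4)>3L^2$, which is negligible compared with (10). Hence (10) is also the asymptotic success probability.

Write $u=\kappa_5L+\Delta/L$. From $\kappa_5(\kappa_5-\sqrt5)=1$ we get
$$
u(u-\lambda)=L^2+3\Delta-\tfrac2\theta\big(\xi+\log(C_4/L)\big)+o(1+|\xi|).
$$
Inserting the value of $\Delta$, the conditional mean number of successful apexes is
$$
B(\tau)\,e^{\xi/\theta+o(1+|\xi|)},\qquad B(\tau)=\frac{(2-\tau)R}{\sqrt{2\pi}}\Big(\frac{C_4e^{-z}}{C_5}\Big)^{1/\theta}.\tag{11}
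$$
Regular bases with $\xi>J$ occur with probability $O(e^{-J})$. Since $1/\theta>1.4$, summing (11) over unit intervals of $\xi$ shows that those with $\xi<-J$ yield a success with probability $O(e^{-0.4J})$.

*Step 5: Poisson limit for $s=5$.* Let $N_J$ count the regular bases with $|\xi|\le J$ that have a successful apex. In its $k$th factorial moment, Step 3 removes the tuples with common lags. By (9), we may also remove the remaining tuples whose parameters $a_1,b_1,\dots,a_k,b_k$ satisfy a nontrivial linear relation with integer coefficients of modulus at most $2$. Indeed, these form a fraction $O(1/d)$.

Fix one of the other tuples and condition on the entries of its bases. An apex shares at most one lag with these bases, since two shared lags would give a forbidden relation. So each apex has at least three fresh entries and succeeds with probability $o(1)$. We may therefore discard the $O(1)$ apexes which share a lag with a base or are the midpoint of two vertices of the bases.

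The remaining apexes have pairwise different lag sets. Indeed, the largest lag is $c$, and if the same $c$ had the same lags over two bases, it would be such a midpoint. Each apex shares lags with $O(1)$ others. Two overlapping apexes both succeed with probability $O(d^{-1.24})$: the first succeeds with probability $O(1/d)$, and the second needs a further entry of modulus above $0.49L$.

We use Theorem 1 of Arratia, Goldstein and Gordon (1989). If each event $E_i$ is independent of the family of events outside a neighbourhood $\mathcal N_i\ni i$, then
$$
\Big|P\Big(\bigcap_iE_i^c\Big)-e^{-\sum_iP(E_i)}\Big|\le\sum_i\sum_{j\in\mathcal N_i}P(E_i)P(E_j)+\sum_i\sum_{j\in\mathcal N_i\setminus\{i\}}P(E_i\cap E_j).
$$
For the apexes of any subfamily of our $k$ bases, the right side is $O(d^{-0.24})$. By (11) and inclusion–exclusion, all $k$ bases have a successful apex with conditional probability
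$$
\prod_{i=1}^k\big(1-\exp(-B(\tau_i)e^{\xi_i/\theta})\big)+o(1).
$$
The factorial moments of $N_J$ thus converge to those of a Poisson law with mean
$$
\int_0^12\tau\int_{-J}^Je^{-\xi}\big(1-\exp(-B(\tau)e^{\xi/\theta})\big)\,d\xi\,d\tau .
$$
As $J\to\infty$, this tends to $\Gamma(1-\theta)\int_0^12\tau B(\tau)^\theta d\tau$, which equals $e^{-z}$ by the definition of $C_5$. Together with the truncation bounds of Step 4, this proves the theorem. ∎
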